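# Nonnegativity can make preconditioned Landweber iterations diverge for every step length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Circulant regularizing preconditioners are used to accelerate the projected Landweber method for nonnegative deblurring. We ask whether the projection preserves the stability of the linear iteration, and show that under zero boundary conditions it need not. Take a Gaussian blur of width σ pixels, a Tikhonov-type filter with a small parameter $\alpha\ge e^{-\sigma^2}$, and a large image. The preconditioned matrix has positive eigenvalues, yet the exact data of a suitably placed point source make the iterates grow from zero at least like $(1+c\tau/(\alpha\log^2\alpha))^k$, for every step $\tau>0$. This rate is optimal up to the logarithmic factor, and no stopping rule gives a regularization method. With Gaussian white noise of fixed variance, the same growth occurs for every bounded object, with probability tending to one as the image grows. A weaker instability is proved for smooth, positive, strictly unimodal kernels, with discontinuous filters allowed. In the Gaussian case we also give a stable modification for objects with a dark border.

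**Keywords:** projected Landweber, Toeplitz matrices, circulant preconditioning, boundary conditions, instability.

**AMS SC:** 65F22, 65F08, 65F10, 15B05.

## 1 Introduction

A space-invariant imaging system is modelled, after discretization, by

$$g=Af_*+\omega ,\tag{1}$$

where $f_*\ge0$ is the object, $\omega$ is the noise and $g$ is the recorded image. If the scene is dark outside the field of view (zero, or Dirichlet, boundary conditions), then $A$ is a two-level Toeplitz matrix.

The projected Landweber method [10] produces nonnegative restorations, but slowly. Brianzi, Di Benedetto and Estatico [3] accelerate it by iterating

$$f_{k+1}=P_+\big[f_k+\tau_kDA^*(g-Af_k)\big].\tag{2}$$

Here $P_+$ sets negative pixels to zero, and $D$ is a filtered inverse built on T. Chan's circulant approximation [6], in the spirit of [11]. They use a constant step, and their convergence theory concerns the iteration without $P_+$. That iteration converges for small steps, because $M=DA^*A$ is a product of positive semidefinite matrices.

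We ask whether (2) itself stays bounded, at least for small steps. One might expect so, since $P_+$ never moves an image away from $f_*$.

The known positive results need extra structure. Piana and Bertero [13] treat preconditioners commuting with $A^*A$, which covers periodic boundary conditions. Aleotti et al. [1] assume $DA^*=A^*W$ with $W$ symmetric positive definite, so that $M$ is again symmetric. Savanier et al. [14] give sufficient conditions for proximal gradient methods with unmatched metrics. The related nonstationary method of Donatelli and Hanke [8], and its projected form [4], assume that the circulant approximates $Ax$ with small relative error for every $x$.

On the negative side, Bertsekas [2] observed that a nondiagonal scaling followed by $P_+$ may fail to give descent. Linear iterations with an unmatched transpose diverge when an eigenvalue has negative real part; see [9]. Neither fact decides our question: loss of descent does not imply unboundedness, and $M$ has no such eigenvalue.

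We show that the answer is negative. The main result, Theorem 3.1, concerns a Gaussian blur of width $\sigma$, a class of continuous filters that includes Tikhonov's, a filter parameter $e^{-\sigma^2}\le\alpha\le\alpha_0$, and all sufficiently large images. In each of the following situations the iterates grow at least like $\prod_{l<k}(1+\mu\tau_l)$, with $\mu=c/(\alpha\log^2\alpha)$, whenever $\sum\tau_l=\infty$:

- *exact data*: $f_0=0$ and $f_*$ is one suitably placed point source;
- *an almost exact start*: the data are exact, $f_*$ is any object with a wide enough dark border, and $f_0$ exceeds it by an arbitrarily small amount at one boundary pixel;
- *noisy data*: $f_0=0$, $0\le f_*\le1$ is arbitrary and the noise is white Gaussian of fixed variance (with probability tending to one as the image grows).

The failure needs the projection, the preconditioner and the zero boundary conditions together. If any one of them is dropped (the last in favour of periodic conditions), small constant steps give convergence.

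In §2 we give a growth criterion and a short instability proof for general kernels. The Gaussian case is developed in §3, and a remedy in §4. An example that can be checked by hand is in §5, and §6 collects final comments.

## 2 Projected iterations and preconditioning

Images have $n\times n$ pixels $j=(j_1,j_2)$, with $0\le j_1,j_2<n$. All matrices are real, and BCCB means block circulant with circulant blocks. Inequalities and maxima are entrywise, $e_j$ is a coordinate vector, and $\mathbf 1$ is a vector of ones. Matrix norms are the induced ones. We put

$$\Theta_n=\tfrac{2\pi}{n}\mathbb Z\cap(-\pi,\pi],\qquad q_\theta=\big(\cos\theta(i+\tfrac12)\big)_{i=0}^{n-1}.$$

For $\theta\in\Theta_n$, a symmetric circulant multiplies $q_\theta$ by its eigenvalue at frequency $\theta$.

**Definition 2.1** For given $g$ and $f_0\ge0$, iteration (2) *blows up at rate* $\mu>0$ if there are $c_1>0$ and $c_2$ such that

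$$\|f_k\|_2\ge c_1\prod_{l<k}(1+\mu\tau_l)-c_2$$

for all $k$ and all sequences of positive steps.

The spectrum of $M$ cannot detect such growth. We use instead concave functionals which the projection can only increase.

**Lemma 2.1** *Let $V(x)=\sum_j(w_jx_j-\epsilon_j|x_j|)$ with $w_j,\epsilon_j\ge0$. Let $\bar f\ge0$ and $\mu>0$, and suppose that $V(-Mx)\ge\mu V(x)$ for all $x\ge-\bar f$. Put $v=V(DA^*g-M\bar f)/\mu$. Then, for every $f_0\ge0$,*

$$V(f_k-\bar f)+v\ \ge\ \big(V(f_0-\bar f)+v\big)\prod_{l<k}(1+\mu\tau_l).$$

*In particular, (2) blows up at rate $\mu$ if $V(f_0-\bar f)+v>0$.*

**Proof.** The vectors $x_k=f_k-\bar f\ge-\bar f$ satisfy

$$x_{k+1}=\max\{x_k-\tau_kMx_k+\tau_k(DA^*g-M\bar f),\,-\bar f\}.$$

Taking the maximum only moves negative entries towards zero, so it does not decrease $V$. Since $V$ is superadditive and positively homogeneous, $V(x_{k+1})\ge(1+\mu\tau_k)V(x_k)+\mu\tau_kv$. Add $v$ and iterate. ∎

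### 2.1 Filtered circulant preconditioners

Let $B$ be the BCCB matrix closest to $A$ in the Frobenius norm. Its eigenvalues are the Rayleigh quotients of $A$ at the Fourier vectors. As in [3], we take

$$D=\mathcal F_\alpha(B^*B),\tag{3}$$

where $\mathcal F_\alpha\ge0$ and $t\mathcal F_\alpha(t)\to1$ locally uniformly on $(0,\infty)$ as $\alpha\to0$. This includes the low-pass filter and the filter of [11]. In §3 we need a smaller class.

**Definition 2.2** A filter is *regular* if $\mathcal F_\alpha(t)=\alpha^{-1}F(t/\alpha)$, where $F$ is continuous on $[0,\infty)$, positive on $(0,\infty)$, and $C^2$ on $(0,1]$ and on $[1,\infty)$, and where $\psi(t)=tF(t)$ satisfies $\psi\le1$, $\psi(\infty)=1$ and

$$t^r\big(|F^{(r)}(t)|+|\psi^{(r)}(t)|\big)\le C\min(t,1/t),\qquad r=1,2.$$

Examples are the Tikhonov filter $F=1/(1+t)$, which performs best in the tests of [3], the Showalter filter $(1-e^{-t})/t$, the capped reciprocal $\min(1,1/t)$, and the polynomial filters $\min(t^p,1/t)$ with $p\ge1$.

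### 2.2 A simplified divergence analysis: a fixed field of view

The mechanism is as follows. For $f\ge0$, the image $A^*Af$ decreases towards the sides of the domain, so its periodic extension has a crease along the boundary. A sharpening circulant turns the crease into a negative spike, and (2) responds by adding light there. The linear iteration compensates with negative values nearby, but $P_+$ erases them.

When a fixed continuous problem is discretized, one cosine is enough to prove this. The vector $w$ below is a certificate of the Farkas type familiar from linear complementarity [7].

**Theorem 2.1** *Let $K\in C^3([-1,1]^2)$ be positive, with $x_1\partial_1K(x)<0$ for $x_1\ne0$, and let $A_{ij}=n^{-2}K((i-j)/n)$. There are $m_0,c,C>0$, depending only on $K$, with the following property. Let $D$ be any symmetric positive semidefinite BCCB matrix, with eigenvalue $d_m$ at frequency $(2\pi m/n,0)$. Suppose that*

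$$d_m>Cm^2d_0\quad\text{for some integer }m\text{ with }m_0\le m\le n/4.\tag{4}$$

*Put $w=(\mathbf 1+q_{2\pi m/n})\otimes\mathbf 1$ and $\mu=cd_m/m^2$. Then (2) blows up at rate $\mu$ whenever $\mu w^Tf_0+w^TDA^*g>0$. Every family (3) satisfies (4) for all sufficiently small $\alpha$ and large $n$.*

**Proof.** Put $\theta=2\pi m/n$. Fix $i$ and $j_2$, and set $\kappa(t)=K(i_1/n-t,(i_2-j_2)/n)$ and $v_l=\kappa(l/n)$. The sign condition and compactness give $\kappa'(1)-\kappa'(0)\le-c_1<0$, uniformly. Summing by parts twice,

$$4\sin^2\tfrac\theta2\sum_{l=0}^{n-1}v_lq_\theta(l)=\cos\tfrac\theta2\,(v_0-v_1+v_{n-1}-v_{n-2})-\sum_{l=1}^{n-2}(v_{l+1}-2v_l+v_{l-1})q_\theta(l).$$

The first bracket is at most $-c_1/n+O(n^{-2})$. The second differences have maximum and total variation $O(n^{-2})$, and the partial sums of $q_\theta$ are $O(n/m)$. Hence the last sum is $O(1/(mn))$.

For $m_0\le m\le n/4$ we obtain $\sum_lv_lq_\theta(l)\le-c_2n/m^2$, so every entry of $A(q_\theta\otimes\mathbf 1)$ is at most $-c_2/m^2$. As $K$ is bounded and positive, every entry of

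$$M^Tw=A^*A\big(d_0\,\mathbf 1\otimes\mathbf 1+d_m\,q_\theta\otimes\mathbf 1\big)$$

is at most $C_3d_0-c_3d_m/m^2$. Since $0\le w\le2$, condition (4) gives $M^Tw\le-\mu w$. Apply Lemma 2.1 with $\epsilon_j=0$ and $\bar f=0$.

For the last claim, put $\phi(t)=\int_{-1}^1(1-|x_2|)K(t,x_2)\,dx_2$. As $n\to\infty$, the eigenvalue of $B$ at $(2\pi m/n,0)$ tends to

$$\lambda_m=\int_{-1}^1(1-|t|)\phi(t)e^{-2\pi\mathrm imt}\,dt .$$

Here $\lambda_0>0$, and two integrations by parts give $4\pi^2m^2\lambda_m\to2\phi(0)-\phi(1)-\phi(-1)>0$ as $m\to\infty$. For a large fixed $m$, therefore, $d_m/d_0\to|\lambda_0/\lambda_m|^2\ge c_4m^4$ as $\alpha\to0$ and $n\to\infty$. ∎

Thus, for any data, all sufficiently bright constant starting images diverge. For an open half-space of data, every starting image diverges. However, the threshold for $\alpha$ depends on the field of view, and the theorem does not produce divergence from $f_0=0$ with exact data. The next section removes both limitations for Gaussian blur.

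## 3 Divergence analysis: the Gaussian case

Let $\gamma_i=Z^{-1}e^{-i^2/2\sigma^2}$, normalized by $\sum_{i\in\mathbb Z}\gamma_i=1$, and let

$$T=(\gamma_{i-l})_{i,l=0}^{n-1},\qquad A=A^*=T\otimes T.$$

Fix a regular filter and assume

$$\Omega:=\sqrt{\log(1/\alpha)}\le\sigma .$$

From now on, $c$, $C$ and all implied constants depend only on $F$. We always take $\alpha$ below a threshold depending only on $F$ (in particular $\Omega\ge2$), and $n$ above a threshold depending on $F$, $\alpha$ and $\sigma$. Both $A$ and $D$ are positive definite, so the eigenvalues of $M$ are positive.

### 3.1 Size of the preconditioned matrix

Let $a(\theta)=\sum_i\gamma_i\cos i\theta$ and $G(\theta)=e^{-\sigma^2\theta^2/2}$. Poisson summation gives $a(\theta)=\sum_lG(\theta+2\pi l)/\sum_lG(2\pi l)$. Hence

$$cG\le a\le CG,\qquad |a^{(r)}|\le C\sigma^r(1+\sigma|\theta|)^rG\qquad(|\theta|\le\pi,\ r=1,2),\tag{5}$$

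and $a/G=1+O(\alpha)$ on $[-2,2]$.

The Fejér means $a_n$ of $a$ converge to $a$ in $C^2$, so they satisfy (5) too. The eigenvalues of $B$ are $a_n(\theta_1)a_n(\theta_2)$, $\theta\in\Theta_n^2$. Put

$$s(\theta)=a_n(\theta_1)^2a_n(\theta_2)^2/\alpha,\qquad \Psi=DB^2 .$$

Then $\alpha D$ and $\Psi$ have eigenvalues $F(s(\theta))$ and $\psi(s(\theta))$. Let $|j|$ denote the maximum-norm distance from $0$ on $\mathbb Z_n^2$.

**Lemma 3.1** *We have $\|\alpha D\|_1+\|\Psi\|_1\le C\Omega^3$. For $R\ge\sigma$, the convolution kernels of these matrices have $\ell^1$ mass at most $C\Omega^3(\sigma/R)^{1/2}$ on $|j|\ge R$.*

**Proof.** Let $\chi$ be $F-F(0)$ or $\psi$, and let $U=\chi(s)$. The kernel of the corresponding BCCB matrix is the periodization of the Fourier coefficients $\hat U_j$, so it suffices to estimate these.

Suppose first that $\chi'$ has no jump. By (5) and Definition 2.2,

$$|\partial_l^rU|\le C\sigma^r(1+\sigma\|\theta\|_2)^r\min\big(1,e^{\Omega^2-\sigma^2\|\theta\|_2^2}\big),\qquad r=0,1,2,\quad l=1,2.\tag{6}$$

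Therefore $\|U\|_{L^2}\le C\Omega/\sigma$, $\|\partial_lU\|_{L^\infty}\le C\sigma\Omega$ and $\|\partial_l^2U\|_{L^1}\le C\Omega^4$.

We now use Bernstein's dyadic argument [12]. The second difference of $U$ in direction $l$ with step $1/R$ is at most $C\sigma\Omega/R$ in $L^\infty$ and $C\Omega^4/R^2$ in $L^1$. Its squared $L^2$ norm is thus at most $C\sigma\Omega^5/R^3$. By Parseval and Cauchy–Schwarz,

$$\sum_{R\le\|j\|_\infty<2R}|\hat U_j|\le C\Omega^{5/2}(\sigma/R)^{1/2},\qquad\sum_{\|j\|_\infty<\sigma}|\hat U_j|\le C\sigma\|U\|_{L^2}\le C\Omega .$$

Summing over dyadic ranges proves the claim.

If $\chi'$ jumps at $1$, mollify $\chi$ near $1$. There the first derivatives stay bounded, and the second derivatives stay bounded on one side. So (6) holds uniformly for $r=0,1$, and as a one-sided bound for $r=2$. Since $\partial_l^2U$ has mean zero, its $L^1$ bound still follows. The estimates for $\hat U_j$ pass to the limit. ∎

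Let $S$ be the circulant with entries $S_{il}=\sum_{m\in\mathbb Z}\gamma_{i-l+mn}$. Its eigenvalues are $a(\theta)$. Define the entrywise nonnegative quantities

$$H=S-T,\qquad E=S^2-T^2=HS+TH,$$

$$\beta=E\mathbf 1=H\mathbf 1+TH\mathbf 1,\qquad z=\beta\otimes\mathbf 1+\mathbf 1\otimes\beta .$$

For large $n$ we have $\frac12\le T\mathbf 1\le1$ and $\|B^2-S^2\otimes S^2\|_1\le\alpha^2$.

The number $\beta_i=1-(T^2\mathbf 1)_i$ is the probability that a walk with increments $\gamma$, started at $i$, leaves $[0,n-1]$ within two steps. Put $\delta_i=\min(i+\frac12,\,n-i-\frac12)$. Then $\beta_i\ge c$ if $\delta_i\le\sigma$, and Chernoff's bound gives $\beta_i\le Ce^{-\delta_i^2/4\sigma^2}$. We call

$$\Gamma=\{j:\ \min(\delta_{j_1},\delta_{j_2})<4\sigma\Omega\}$$

the *frame*. The matrix $S^2\otimes S^2-A^2$ is symmetric and nonnegative, and its $j$-th column sum is at most $z_j$. Lemma 3.1 therefore gives

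$$\|(M-\Psi)e_j\|_1\le C\Omega^3(\alpha^{-1}z_j+\alpha),\qquad\text{with }z_j\le C\alpha^4\text{ for }j\notin\Gamma .\tag{7}$$

### 3.2 Sign of the boundary error

The key fact is that the error made by periodizing the blur of $q_\theta$ has the same sign at all pixels and all frequencies. Put $i_0=\lceil\sigma\rceil$.

**Lemma 3.2** *For every $\theta\in\Theta_n$ we have $Hq_\theta\ge0$ and $Eq_\theta\ge0$. If $|\theta|\le\Omega/\sigma$, then*

$$(Hq_\theta)_{i_0}\ge c\,\Omega^{-2},\qquad Eq_\theta\ge c\,\Omega^{-2}\beta .$$

**Proof.** The sequence $\cos\theta(l+\frac12)$ is $n$-periodic and is even about both ends of the interval. Hence

$$(Hq_\theta)_i=h_\theta(i)+h_\theta(n-1-i),\qquad h_\theta(i)=\sum_{l\ge0}\gamma_{i+l+1}\cos\theta(l+\tfrac12).$$

Put $\lambda=(i+\frac12)/\sigma^2$. Up to a positive factor independent of $\theta$, $h_\theta(i)$ equals $Y(\theta,\sigma^{-2})$, where

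$$Y(\theta,r)=\sum_{t=1/2,\,3/2,\dots}e^{-\lambda t-rt^2/2}\cos\theta t .$$

This function solves $\partial_rY=\frac12\partial_\theta^2Y$ and vanishes at $\theta=\pm\pi$. Summing a geometric series,

$$Y(\theta,0)=Y(0,0)\,\frac{\cos(\theta/2)}{1+\sin^2(\theta/2)/\sinh^2(\lambda/2)}\ge0\qquad(|\theta|\le\pi).$$

Thus $Y(\theta,r)$ is the expectation of $Y(\theta+W_r,0)$ for a Brownian path $\theta+W$ killed at $\pm\pi$. In particular $h_\theta\ge0$, and

$$Eq_\theta=a(\theta)Hq_\theta+THq_\theta\ge THq_\theta\ge0 .$$

Now let $i\ge i_0$ and $|\theta|\le\Omega/\sigma$. With a fixed positive probability, $|W_r|\le1/\sigma$ for all $r\le\sigma^{-2}$. On this event $|\theta+W_r|\le(\Omega+1)/\sigma\le\frac32$. Since $\lambda\ge1/\sigma$, we get

$$Y(\theta,\sigma^{-2})\ge c\Omega^{-2}Y(0,0)\ge c\Omega^{-2}Y(0,\sigma^{-2}).$$

Let $h=(h_0(i))_{i<n}$, and let $\tilde h$ be $h$ with its entries $i<i_0$ set to zero. We have proved $h_\theta\ge c\Omega^{-2}\tilde h$. The vector $h$ is decreasing, with $c\le h(i)\le1$ for $i\le2i_0$. This gives the first estimate.

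For the second, note that $Th\ge ch$. Indeed, in $\sum_l\gamma_{i-l}h(l)$ it suffices to keep $i-i_0\le l\le i$ when $i\ge i_0$, and $i\le l\le i+i_0$ otherwise. Moreover,

$$\gamma_{i-l}\,h(l)\le C\gamma_{i-l-i_0}\,h(l+i_0)\qquad(i\ge0,\ 0\le l<i_0),$$

because $(i-l-i_0)^2-(i-l)^2\le3i_0^2$. Hence $T(h-\tilde h)\le CT\tilde h$, and so $h+Th\le CT\tilde h$. Adding the mirror image of this inequality gives $THq_\theta\ge c\Omega^{-2}(H\mathbf 1+TH\mathbf 1)$. ∎

### 3.3 The growth inequality

We need a nonnegative test vector that is supported near the boundary and has nonnegative cosine coefficients. Put $b=\lfloor\sigma/\Omega\rfloor\ge1$ and

$$\hat u(\theta)=\cos\tfrac\theta2\;\frac{\sin^2(b\theta/2)}{b\sin^2(\theta/2)},\qquad u=\frac1n\sum_{\theta\in\Theta_n}\hat u(\theta)q_\theta .$$

By Fejér's formula, $u_i=(\Delta_i+\Delta_{i+1})/2$, where $\Delta$ is the $n$-periodization of $(1-|i|/b)_+$. Thus $0\le u\le1$, $u_0=u_{n-1}\ge\frac12$, and $u_i=0$ for $\delta_i>b$. We also have

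$$\frac1n\sum_{\theta\in\Theta_n}\hat u(\theta)\le1,\qquad|\hat u^{(r)}|\le Cb^{r+1}\ \ (r=0,1,2),\qquad\hat u(\theta)\ge cb\ \text{ for }|\theta|\le\Omega/\sigma .$$

Define

$$w=u\otimes\mathbf 1+\mathbf 1\otimes u,\qquad V(x)=w^Tx-\sqrt\alpha\,\|x\|_1,\qquad\Lambda=\alpha^{-1}\Omega^{-4}.$$

Then $w\le Cz$, $w$ vanishes outside $\Gamma$, and $|V(x)-V(x')|\le3\|x-x'\|_1$.

**Lemma 3.3** *There is $c_0>0$, depending only on $F$, such that $\mu=c_0\Lambda$ satisfies*

$$V(-Mx)\ge\mu V(x)+\|x\|_1\qquad\text{whenever }x\ge0\text{ on }\Gamma .\tag{8}$$

*Moreover, $V(-DAe_p)\ge2$ for every pixel $p$ with $p_1=i_0$.*

**Proof.** Put $d(\theta)=\alpha^{-1}F(s(\theta,0))$. Then

$$Dw=y\otimes\mathbf 1+\mathbf 1\otimes y,\qquad y=\frac1n\sum_{\theta\in\Theta_n}\hat u(\theta)d(\theta)q_\theta .$$

Since $a^2d\le C$ and $d\le C/\alpha$, we have $\|S^2y\|_\infty\le C$ and $\|Sy\|_\infty\le C\alpha^{-1/2}$.

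By Lemma 3.2, all frequencies contribute nonnegatively to $Hy$ and $Ey$. Keep only those with $\Omega^2-1\le\sigma^2\theta^2\le\Omega^2$. There are at least $cn/(\sigma\Omega)$ of them, and each has $d\ge c/\alpha$ and $\hat u\ge c\sigma/\Omega$. Therefore

$$Hy\ge0,\qquad(Hy)_{i_0}\ge c\Lambda,\qquad Ey\ge c\Lambda\beta .$$

It follows that

$$-M^Tw=(Ey-S^2y)\otimes T^2\mathbf 1+T^2\mathbf 1\otimes(Ey-S^2y)\ \ge\ c\Lambda z-C .$$

With (7) and Lemma 3.1 this gives, for small $\alpha$ and a suitable $c_0$,

$$V(-Me_j)\ge(c\Lambda-C\Omega^3\alpha^{-1/2})z_j-C\ge\mu w_j-C\ge\mu V(e_j)+1 .$$

The last step uses $\mu\sqrt\alpha\to\infty$ as $\alpha\to0$. For $j\notin\Gamma$ we have in addition

$$V(Me_j)\ge-C\Omega^3\ge-\mu\sqrt\alpha+1=\mu V(-e_j)+1 .$$

Now write $x=\sum_j|x_j|(\pm e_j)$, with minus signs only outside $\Gamma$. The right side of (8) is additive over this decomposition and the left side is superadditive, so (8) follows.

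Finally, if $p_1=i_0$, then

$$-(ADw)_p=(Hy-Sy)_{i_0}(T\mathbf 1)_{p_2}+(T\mathbf 1)_{i_0}(Hy-Sy)_{p_2}\ge c\Lambda-C\alpha^{-1/2}.$$

Hence $V(-DAe_p)\ge c\Lambda-C\Omega^3\alpha^{-1/2}\ge2$. ∎

### 3.4 Data that start the growth

A point source outside the frame is blurred almost as in the periodic model. Its restoration rings, however, and the next lemma places it so that a positive ripple falls on the boundary.

**Lemma 3.4** *There is a pixel $p=(i,i)$ with $5\sigma\Omega\le i+\frac12\le7\sigma\Omega$ and $V(Me_p)>0$.*

**Proof.** Write $x=i+\frac12=r\sigma\Omega$, with $5\le r\le7$. Then $p\notin\Gamma$, so (7) and Lemma 3.1 give

$$V(Me_p)\ge(\Psi w)_p-C\Omega^3\sqrt\alpha .$$

It suffices to find $i$ with $(\Psi w)_p\ge c\Omega^{-2}$. As $n\to\infty$,

$$(\Psi w)_p\to\frac2\pi\int_0^\pi\hat u(\theta)\,\psi\big(a(\theta)^2/\alpha\big)\cos\theta x\,d\theta .$$

Replacing $\psi(a^2/\alpha)$ by $\varphi(\theta)=\psi(e^{\Omega^2-\sigma^2\theta^2})$ changes the integral by $O(\alpha)$. Indeed, the two functions differ by $O(\alpha\min(1,e^{\Omega^2-\sigma^2\theta^2}))$ on $[0,2]$, and both are $O(e^{-3\sigma^2})$ on $[2,\pi]$.

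Since $\hat u(\pi)=0$, integration by parts gives

$$I:=\int_0^\pi\hat u\varphi\cos\theta x\,d\theta=-\frac1x\int_0^\pi\hat u\varphi'\sin\theta x\,d\theta-\frac1x\int_0^\pi\hat u'\varphi\sin\theta x\,d\theta .$$

We have $\int\varphi\le C/b$ and $\int|\varphi'|\le C$, so $\hat u'\varphi$ has maximum and total variation $O(b^2)$. The last term is therefore $O(b^2/x^2)$. Note that $b/x$ is of order $\Omega^{-2}$.

In the other term substitute $v=\sigma^2\theta^2-\Omega^2$. Then $-\varphi'\,d\theta=\zeta(v)\,dv$, where

$$\zeta(v)=e^{-v}\psi'(e^{-v}),\qquad|\zeta(v)|\le Ce^{-|v|},\qquad\int_{\mathbb R}\zeta=1 .$$

Throughout the range of integration,

$$\theta x=r\Omega^2+\tfrac12rv+O(v^2\Omega^{-2}),\qquad\hat u(\theta)=\hat u(\Omega/\sigma)+O(b|v|\Omega^{-2}).$$

This range contains $|v|\le\Omega^2$, so we obtain

$$I=\frac{\hat u(\Omega/\sigma)}{x}\Big[\operatorname{Im}\big(e^{\mathrm ir\Omega^2}Q(r)\big)+O(\Omega^{-2})\Big],\qquad Q(r)=\int_{\mathbb R}\zeta(v)e^{\mathrm irv/2}\,dv .$$

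The function $Q$ is real analytic and $Q(0)=1$. Hence $Q(r_0)\ne0$ for some $r_0\in[5,6]$ depending only on $F$.

Increasing $i$ by one increases the phase $r\Omega^2$ by $\Omega/\sigma\le1$. We can thus choose $i$ with $r_0\le r\le r_0+9\Omega^{-2}$ such that the argument of $e^{\mathrm ir\Omega^2}Q(r_0)$ is within $\frac12$ of $\pi/2$. Since $Q(r)=Q(r_0)+O(\Omega^{-2})$, this choice gives $I\ge c\Omega^{-2}$. ∎

For noisy data we localize $V$, so that a single favourable place along the boundary is enough. Products of images are taken pixel by pixel.

**Lemma 3.5** *There is a positive weight $\rho$ on $\mathbb Z_n^2$, with $\rho_0\ge1$ and $\|\rho\|_1$ bounded independently of $n$, such that $\rho$ and all its translates satisfy*

$$\|\rho\,Xx-X(\rho x)\|_1\le\tfrac13\|\rho x\|_1\qquad\text{for all }x\text{ and }X\in\{M,DA\}.$$

**Proof.** Let $|D|$ be the entrywise modulus of $D$, and let $\kappa$ be the kernel of $|D|(S\otimes S+S^2\otimes S^2)$. It is even, and $|X_{ij}|\le\kappa_{i-j}$. By Lemma 3.1, $\|\kappa\|_1$ is bounded independently of $n$. There is also an $R$, independent of $n$, such that the restriction $\kappa'$ of $\kappa$ to $|j|>R$ has mass at most $\frac1{18}$.

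For $L\ge1$ put

$$\rho=e^{-|\cdot|/L}*\sum_{l\ge0}(9\kappa')^{*l}.$$

Then $\rho_0\ge1$, $\|\rho\|_1\le CL^2$, $\kappa'*\rho\le\rho/9$ and $\rho_i\le e^{|i-j|/L}\rho_j$. Consequently

$$\sum_i\kappa_{i-j}|\rho_i-\rho_j|\le\Big(\|\kappa\|_1(e^{R/L}-1)+\tfrac19+\tfrac1{18}\Big)\rho_j\le\tfrac13\rho_j$$

for a large $L$ independent of $n$. Multiply by $|x_j|$ and sum over $j$. ∎

We can now prove the main result.

**Theorem 3.1** *For every regular filter there are $\alpha_0,c_0>0$ with the following property. Let $e^{-\sigma^2}\le\alpha\le\alpha_0$, let $A=T\otimes T$, let $D$ be given by (3), and put*

$$\mu=\frac{c_0}{\alpha\log^2(1/\alpha)} .$$

*Then the following statements hold for all sufficiently large $n$.*

1. *There is a point source $f_*=e_p$, with $p\notin\Gamma$, such that (2) blows up at rate $\mu$ from $f_0=0$ for all $g$ in a neighbourhood of $Af_*$. For these data, $\|f_k-f_*\|_1\ge\sqrt\alpha/3$ for every $k$ and every choice of positive steps.*
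2. *Let $f_*\ge0$ vanish on $\Gamma$, and let $g=Af_*$. For every boundary pixel $j$ and every $\eta>0$, (2) blows up at rate $\mu$ from $f_0=f_*+\eta e_j$.*
3. *Let $0\le f_*\le1$, and let $\omega$ in (1) have independent centred Gaussian entries of a fixed positive variance. The probability that (2) blows up at rate $\mu$ from $f_0=0$ tends to one as $n\to\infty$, uniformly in $f_*$.*

**Proof.** For item 1, take $p$ from Lemma 3.4. Then $V(DAg)>0$ for $g$ near $Ae_p$. By (8), Lemma 2.1 applies with $\bar f=0$. It gives the blow-up, and also $V(f_k)\ge0$ for all $k$. Since $V(e_p)=-\sqrt\alpha$, the error bound follows.

For item 2, every $x\ge-f_*$ is nonnegative on $\Gamma$. So Lemma 2.1 applies with $\bar f=f_*$ and $v=0$, and $V(\eta e_j)\ge\eta(\frac12-\sqrt\alpha)>0$.

For item 3, let $p$ be the pixel at which $\omega$ is smallest on the line $p_1=i_0$. Centre the weight of Lemma 3.5 at $p$ and put $V_\rho(x)=V(\rho x)$. This functional has the form required by Lemma 2.1. By (8), for $x\ge0$,

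$$V_\rho(-Mx)\ge V(-M(\rho x))-\|\rho x\|_1\ge\mu V_\rho(x).$$

It remains to show that $V_\rho(DAg)>0$ with probability tending to one.

Lemmas 3.3 and 3.5 give $V_\rho(-DAe_p)\ge2\rho_p-\rho_p\ge1$. Write $g=\omega_pe_p+g'$. When $\omega_p<0$, superadditivity and Lemma 3.5 give

$$V_\rho(DAg)\ge|\omega_p|-(3\|D\|_1+1)\,\|\rho g'\|_1 .\tag{9}$$

Fix an offset $j\ne0$. If $j_1\ne0$, then $\mathbb E|\omega_{p+j}|=\mathbb E|\omega_0|$ by independence. If $j_1=0$, then $\mathbb E|\omega_{p+j}|\le\frac n{n-1}\mathbb E|\omega_0|$, because the other entries on the line are exchangeable given $p$. Since $0\le Af_*\le1$, it follows that

$$\mathbb E\|\rho g'\|_1\le\|\rho\|_1\,(1+2\,\mathbb E|\omega_0|).$$

Thus the subtracted term in (9) is bounded in probability, uniformly in $n$ and $f_*$. On the other hand, $\omega_p\to-\infty$ in probability. ∎

Item 1 shows that (2) is not a regularization method in this setting. As the noise tends to zero, no choice of steps and stopping index recovers $f_*$.

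The rate is optimal up to the factor $\log^2(1/\alpha)$. Indeed, $\|M\|_2\le C/\alpha$ and

$$\|f_{k+1}\|_2\le(1+\tau_k\|M\|_2)\|f_k\|_2+\tau_k\|DAg\|_2 .$$

This inequality and the theorem also force $\|M\|_2\ge\mu$. For small $\alpha$, then, the unit step recommended in [3] violates the restriction $\tau<2/\|M\|_2$ in the present setting.

## 4 Choice of the projection

Shortening the step does not cure the instability. Nor does a small shift of the kind used in [9]. If $f_k$ is replaced by $(1-\tau\nu)f_k$ in the first term of (2), with $\tau\nu\le1$, the proof of Lemma 2.1 still gives the growth factor $1+\tau(\mu-\nu)$ for $\nu<\mu$.

A standard alternative is to place the preconditioner on the data side, as in [5], replacing $DA^*$ by $A^*D$. This gives a projected gradient method for a weighted least squares problem, with the restriction $\tau<2/\|A^*DA\|_2$.

For objects with a dark border one can keep both the form of (2) and the unit step. Let $P_\Gamma$ be the projection onto the nonnegative images that vanish on $\Gamma$. Let $Q_\alpha$ be the orthogonal projector onto the signal space, spanned by the eigenvectors of $B^2$ with eigenvalue at least $\alpha$.

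**Proposition 4.1** *In the setting of Theorem 3.1, consider*

$$f_{k+1}=P_\Gamma\big[(1-\nu)f_k+DA^*(g-Af_k)\big],\qquad f_0=0 .$$

1. *If $\nu=0$ and $g=Af_*$, where $f_*\ge0$ vanishes on $\Gamma$, then*
$$\min_{l<k}\|Q_\alpha(f_l-f_*)\|_2^2\le C\|f_*\|_2^2/k\qquad(1\le k\le1/\alpha).$$
2. *There is $C_1$, depending only on $F$, such that for $\nu=C_1\alpha$ the iteration converges for every $g$.*

**Proof.** The columns of $S^2\otimes S^2-A^2$ indexed outside $\Gamma$ have sums at most $C\alpha^4$, and all its row sums are at most one. By Schur's test and $\|D\|_2\le C/\alpha$,

$$\|(M-\Psi)x\|_2\le C_2\alpha\|x\|_2\qquad\text{if }x=0\text{ on }\Gamma .$$

Recall that $\Psi$ is symmetric with spectrum in $[0,1]$, and that $P_\Gamma$ is nonexpansive.

In item 1, the errors $x_l=f_l-f_*$ therefore satisfy

$$\|x_{l+1}\|_2^2\le(1+C\alpha)\|x_l\|_2^2-x_l^T\Psi x_l .$$

For $k\le1/\alpha$, summation gives $\sum_{l<k}x_l^T\Psi x_l\le C\|f_*\|_2^2$. The claim follows because $\psi\ge c$ on $[1,\infty)$.

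In item 2, take $C_1=2C_2$. For small $\alpha$ we have $\|(1-\nu)I-\Psi\|_2\le1-\nu$. The iteration is then a contraction on the range of $P_\Gamma$, with factor $1-\nu/2$. ∎

The constant in item 1 does not depend on $\alpha$, $\sigma$ or $n$, so the acceleration on the signal space is retained.

## 5 A numerical example

The instability already appears with three pixels in one dimension. Take the binomial kernel $(1,4,6,4,1)/16$ and the Tikhonov filter with $\alpha=1/256$. Then

$$A=\frac1{16}\begin{pmatrix}6&4&1\\4&6&4\\1&4&6\end{pmatrix},\qquad B=\frac1{16}\begin{pmatrix}6&3&3\\3&6&3\\3&3&6\end{pmatrix},\qquad D=(B^2+\alpha I)^{-1}.$$

The eigenvalues of $M$ are $5/2$ and the roots of $\lambda^2-\frac{379}{290}\lambda+\frac2{29}$, about $1.252$ and $0.055$. The linear iteration thus converges for $0<\tau<4/5$.

For $w=(1,0,1)^T$ we find

$$Dw=\tfrac{128}{145}(11,-18,11)^T,\qquad ADw=\tfrac8{29}(1,-4,1)^T,\qquad M^Tw=-\tfrac1{58}(9,16,9)^T\le-\tfrac9{58}w .$$

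With $g=(1,0,1)^T$ and $f_0=0$, Lemma 2.1 gives

$$w^Tf_k\ge\tfrac{32}9\Big[\big(1+\tfrac9{58}\tau\big)^k-1\Big]\qquad\text{for every }\tau>0 .$$

For the admissible step $\tau=\frac12$, this bound exceeds $10^7$ after 200 iterations.

## 6 Conclusions

Under zero boundary conditions, the spectrum of the preconditioned matrix does not determine the stability of the projected iteration. For Gaussian blur, regular filters, small $\alpha\ge e^{-\sigma^2}$ and large images, the projection creates growth at almost the largest rate that the norm of this matrix permits. The growth can start from exact data, and no step length prevents it. For objects with a dark border, enforcing that border in the projection removes this growth at no extra cost per iteration.

The results have limits. We have not computed $\alpha_0$ or the required image size, so Theorem 3.1 makes no assertion about the particular experiments of [3]. Its third item is asymptotic, and for weak noise the proof requires very large images. For discontinuous filters and non-Gaussian kernels we have proved only the weaker Theorem 2.1. Whether exact data cause divergence from $f_0=0$ for every step in those cases is left open.
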